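# The Length of the Solution Path of the Slab Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of the slab support vector machine (slab SVM) is a polygonal curve. It joins the points closest to the origin in the affine hull and in the convex hull of $n$ data points. We ask how long this curve is. For data in the unit ball its length is at most $4\sqrt n+2$, and this order is attained by the Gaussian kernel on points in the plane. More precisely, for data of diameter $D$ and dimension $d\ge3$, the worst-case length is $\Theta\big(\ell\sqrt{d+\log(2+D/\ell)}\big)$, where $\ell$ is the distance between the endpoints. The ratio of the length to $\ell$ can be $2^{\Omega(\sqrt n)}$. We also give a tight bound, independent of $n$, on the oscillation of a linear functional along the path.

## 1 Introduction

When a method has a free parameter, one can inspect its solutions for all values of the parameter before choosing one. The size of such a family is usually measured by its number of combinatorial changes. This count gives the same weight to visible and invisible changes. To know how many noticeably different solutions there are, one has to measure how far the solution travels.

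We study this question for the slab SVM, which Schölkopf, Giesen and Spalinger [SGS04] used for surface reconstruction. Eigensatz, Giesen and Manjunath [EGM08] proved that its solution is piecewise linear in the slab parameter $\delta$, identified the two endpoints of the path, and conjectured that the path can have exponentially many bends. Counting bends bounds its length only by $3^{n/2}$ for data in the unit ball.

We show that the correct order is $\sqrt n$ (Theorems 7 and 13). The reason is that essentially all the motion at small $\delta$ takes place at few scales of $\delta$, because each such scale uses up one dimension of the data. Seen from a fixed direction the path is tamer still: it makes $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ moves of size $\varepsilon$, whatever the number of points, and this is tight (Theorems 8 and 10). Relative to the distance between its endpoints, however, the path can be superpolynomially long (Theorem 12).

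Earlier work on solution paths has concentrated on bends and on objective values. Gärtner, Jaggi and Maria [GJM12] found exponentially many bends for the classification SVM, and Mairal and Yu [MY12] for the Lasso. Giesen, Jaggi and Laue [GJL12] bound the size of paths that are approximately optimal. The closest result on length is due to Bolte and Pauwels [BP22]: the Tikhonov regularization path of a smooth convex function in the plane can be bounded and infinitely long. So convexity alone gives no bound. For gradient flows, Gupta, Balakrishnan and Ramdas [GBR21] obtain the order $\sqrt d$ for quadratic and for separable objectives. Our theorem needs neither property, and it gives the order $\sqrt d$ for least squares with an arbitrary norm penalty (Corollary 2). Confining a path to few scales is similar in spirit to the analysis of the central path by Vavasis and Ye [VY96].

## 2 The slab SVM

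Let $x_1,\dots,x_n$ be points in a Hilbert space $\mathcal H$. Their convex hull $P$ has dimension $d\le n-1$ and diameter $D$. For $\delta\ge0$ the *slab SVM* is the problem

$$\min_{w,\rho}\ \tfrac12\|w\|^2-\rho\qquad\text{s.t.}\qquad \rho\le\langle w,x_i\rangle\le\rho+\delta\quad\text{for all } i.$$

Equivalently, it minimizes the strongly convex function $\frac12\|w\|^2-\min_i\langle w,x_i\rangle$ over all $w$ whose *width* $\max_{i,j}\langle w,x_i-x_j\rangle$ is at most $\delta$. Hence the solution $(w(\delta),\rho(\delta))$ is unique.

We do not assume that the points are linearly independent. We also need not check that they are separated from the origin, since appending a coordinate $1$ to all of them just appends it to $w(\delta)$.

Let $t$ be the sum of the multipliers of the upper constraints. By the Karush-Kuhn-Tucker conditions, a feasible pair $(w,\rho)$ is optimal if and only if there are $t\ge0$ and $p,q\in P$ with

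$$w=(1+t)p-tq,\qquad \langle w,p\rangle=\rho,\qquad \langle w,q\rangle=\rho+\delta\ \text{ if } t>0.\tag{1}$$

These conditions imply

$$\|w\|^2=\rho-t\delta,\tag{2}$$

so $t=t(\delta)$ is unique for $\delta>0$.

Each data point lies on the lower hyperplane, on the upper one, or on neither. Fixing these states makes the optimality conditions a linear system in $\delta,w,\rho$ and the multipliers. Thus, as in [EGM08], the functions $w,\rho,t$ are continuous and piecewise linear, with at most $3^n$ pieces. We define $t(0)$ by continuity.

By (1), $w_0=w(0)$ is the point of the affine hull of $P$ closest to the origin. Let $w_\infty$ be the point of $P$ closest to the origin, and put

$$\ell=\|w_\infty-w_0\|,\qquad\text{so that}\qquad \ell^2=\|w_\infty\|^2-\|w_0\|^2 .$$

We assume $\ell>0$, since otherwise the path is a point. The width of $w_\infty$ equals that of $w_\infty-w_0$, which is at most $\ell D$. Hence $w(\delta)=w_\infty$ and $t(\delta)=0$ for $\delta\ge\ell D$. We write $L[\gamma,\delta]$ for the length of the path over $[\gamma,\delta]$, and $L$ for its total length.

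Length is lower semicontinuous under pointwise convergence of curves. We use this together with two limits.

**Lemma 1** *For fixed $\delta>0$, the solution $w(\delta)$ depends continuously on the data points.*

**Proof.** The optimal value is at most $0$, so the solutions for nearby data are bounded. On bounded sets the objectives and the widths converge uniformly. A bounded vector that is feasible for one problem therefore becomes feasible for the other after scaling by $1-o(1)$. So the optimal values converge, and by strong convexity so do the solutions. □

**Lemma 2** *Let $y,z_1,\dots,z_m\in\mathcal H$ and $Q=\{r:|\langle r,z_i\rangle|\le1\text{ for all }i\}$. For the data points $y\pm\eta z_i$ and fixed $\lambda>0$, the solution $w(2\eta\lambda)$ converges, as $\eta\to0$, to the point of $\lambda Q$ closest to $y$.*

**Proof.** The feasible set is $\lambda Q$. On this set the objective differs from $\frac12\|w-y\|^2-\frac12\|y\|^2$ by at most $\eta\lambda$. □

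## 3 Speed and records

The scalar function $t$ determines the speed of the path.

**Lemma 3** *On every linear piece we have $\|w'\|^2=-t'$, $\ \rho'=t-\delta t'$ and $\langle w,w'\rangle=\delta\|w'\|^2$.*

**Proof.** Fix $\delta$ inside a piece, and take $p,q$ from (1). The function $\gamma\mapsto\langle w(\gamma),p\rangle-\rho(\gamma)$ is nonnegative and vanishes at $\delta$. Hence $\langle w',p\rangle=\rho'$. Likewise $\langle w',q\rangle=\rho'+1$ if $t>0$. So $\langle w',w\rangle=\rho'-t$ throughout the piece.

Since $w'$ and $\rho'$ are constant on the piece, differentiating this identity gives $\|w'\|^2=-t'$. Differentiating (2) gives $2(\rho'-t)=\rho'-t-\delta t'$, which yields the other two claims. □

Thus $t$ is nonincreasing, while $\|w\|$ and $\rho$ are nondecreasing. Integration by parts gives

$$\int_0^\infty t\,d\delta=\int_0^\infty\delta\|w'\|^2\,d\delta=\frac{\ell^2}{2},\tag{3}$$

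and the total increase of $\rho$ is $\ell^2$. For $0<\gamma<\delta$, the Cauchy-Schwarz inequality gives

$$L[\gamma,\delta]^2\le(\delta-\gamma)\big(t(\gamma)-t(\delta)\big),\tag{4}$$

$$L[\gamma,\delta]^2\le\tfrac12\ln(\delta/\gamma)\,\big(\|w(\delta)\|^2-\|w(\gamma)\|^2\big).\tag{5}$$

**Lemma 4** *For $0\le\gamma\le\delta$,*

$$\rho(\gamma)-\gamma\,t(\delta)\le\langle w(\gamma),w(\delta)\rangle\le\rho(\gamma)+\gamma\,(1+t(\delta)),\tag{6}$$

$$\|w(\delta)-w(\gamma)\|^2\le\|w(\delta)\|^2-\|w(\gamma)\|^2.\tag{7}$$

**Proof.** By continuity we may assume $\gamma>0$. Write $w(\delta)$ as in (1). Both $\langle w(\gamma),p\rangle$ and $\langle w(\gamma),q\rangle$ lie in $[\rho(\gamma),\rho(\gamma)+\gamma]$, which gives (6). By (2) and $t(\delta)\le t(\gamma)$, the left side of (6) is at least $\|w(\gamma)\|^2$. This gives (7). □

By (7), any two points of the path are at distance at most $\ell$, and a path with $N$ segments has length at most $\ell\sqrt N$. In particular $L\le3^{n/2}\ell$.

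To do better we single out the scales at which $t$ decays quickly. Assume for the rest of this section that $t(0)>1$, and let $\delta_*$ be the largest $\delta$ with $t(\delta)\ge1$. We call $\gamma\in(0,\delta_*]$ a *record* if

$$\sqrt\delta\,t(\delta)\le\sqrt\gamma\,t(\gamma)\qquad\text{for all }\delta\in[\gamma,\delta_*].$$

**Lemma 5** *If $\delta_1,\dots,\delta_k$ are records with $\delta_{i+1}\ge729\,\delta_i$, then $k\le d$.*

**Proof.** Let $w_j,\rho_j,t_j,p_j,q_j$ satisfy (1) at $\delta_j$, and put $z_j=q_j-p_j$. These vectors are parallel to the affine hull of $P$, so it suffices to show that they are linearly independent. We have

$$\langle w_j,z_j\rangle=\delta_j,\qquad |\langle w_i,z_j\rangle|\le\delta_i\quad\text{for all } i,j.$$

For $i>j$ we need a better estimate. By (1),

$$t_j\langle w_i,z_j\rangle=\langle w_i,p_j\rangle-\langle w_i,w_j\rangle .$$

The first term on the right lies in $[\rho_i,\rho_i+\delta_i]$, and the second is bounded by (6). Lemma 3 gives

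$$0\le\rho_i-\rho_j=2\int_{\delta_j}^{\delta_i}t\,d\delta+\delta_jt_j-\delta_it_i .$$

Using $1\le t_i\le t_j$, we obtain

$$-2\delta_jt_j\le t_j\langle w_i,z_j\rangle\le\rho_i-\rho_j+\delta_i+\delta_jt_i\le2\int_{\delta_j}^{\delta_i}t\,d\delta+2\delta_jt_j .$$

Since $\delta_j$ is a record, the integral is at most $2t_j(\sqrt{\delta_i\delta_j}-\delta_j)$. Hence $|\langle w_i,z_j\rangle|\le4\sqrt{\delta_i\delta_j}$ for $i>j$.

Now consider the matrix

$$M_{ij}=9^{\,j-i}\,\frac{\langle w_i,z_j\rangle}{\sqrt{\delta_i\delta_j}} .$$

Its diagonal entries are $1$. For $i>j$ we have $|M_{ij}|\le4\cdot9^{-(i-j)}$, and for $i<j$ we have $|M_{ij}|\le3^{-(j-i)}$. In every row, each of these two groups sums to less than $1/2$. So $M$ is strictly diagonally dominant and thus invertible. It arises from $(\langle w_i,z_j\rangle)$ by scaling rows and columns, so the $z_j$ are independent. □

**Lemma 6** *We have $L[0,\delta_*]\le4\ell\sqrt d$.*

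**Proof.** The records form a closed set that contains $\delta_*$. It is bounded away from $0$, because $t$ is bounded. Let $\delta_1$ be the smallest record. As long as $729\delta_i\le\delta_*$, let $\delta_{i+1}$ be the smallest record that is at least $729\delta_i$. By Lemma 5 this produces $k\le d$ numbers.

By (5) and Cauchy-Schwarz, the intervals $[\delta_i,729\delta_i]$ contribute length at most

$$\ell\sqrt{\tfrac12k\ln729}\le1.82\,\ell\sqrt k .$$

The rest of $(0,\delta_*]$ consists of the gaps $(\gamma_i,\delta_i)$, where $\gamma_1=0$ and $\gamma_i=729\delta_{i-1}$. These contain no record. For $\delta$ in the $i$-th gap, the maximum of $\sqrt\gamma\,t(\gamma)$ over $[\delta,\delta_*]$ is attained at a record, hence at or after $\delta_i$. So $t(\delta)\le\tau/\sqrt\delta$, where $\tau=\sqrt{\delta_i}\,t(\delta_i)$. Integration by parts gives

$$\int_{\gamma_i}^{\delta_i}\delta^{3/4}(-t')\,d\delta\le\tau\gamma_i^{1/4}-\tau\delta_i^{1/4}+3\tau\big(\delta_i^{1/4}-\gamma_i^{1/4}\big)\le2\tau\delta_i^{1/4}.$$

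By Lemma 3 and Cauchy-Schwarz,

$$L[\gamma_i,\delta_i]^2\le2\tau\delta_i^{1/4}\int_0^{\delta_i}\delta^{-3/4}\,d\delta=8\,\delta_i\,t(\delta_i).$$

The intervals $[\delta_i/729,\delta_i]$ do not overlap, so (3) gives $\sum_i\delta_it(\delta_i)\le\frac{729}{728}\cdot\frac{\ell^2}{2}$. The gaps therefore contribute at most $2.01\,\ell\sqrt k$. □

## 4 The length of the solution path

We write $\ln^+x=\max(0,\ln x)$.

**Theorem 7** *The solution path of the slab SVM has length*

$$L\le\ell\left(4\sqrt d+1+\sqrt{\tfrac12\ln^+(D/\ell)}\right).$$

**Proof.** Lemma 6 covers the part of the path with $t>1$. By (4), the part with $t\le1$ and $\delta\le\ell^2$ has length at most $\ell$. By (5), the part with $\ell^2\le\delta\le\ell D$ has length at most $\ell\sqrt{\frac12\ln^+(D/\ell)}$. Beyond $\ell D$ the path is stationary. □

In the unit ball we have $\ell\le1$ and $D\le2$, and hence $\ell^2\ln(2/\ell)\le\ln2$.

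**Corollary 1** *For data in the unit ball, $L\le4\sqrt d+2\le4\sqrt n+2$.*

The theorem also applies to the Lasso and its relatives.

**Corollary 2** *Let $X$ be a matrix of rank $d$, let $\nu$ be any norm, and let $\beta(\lambda)$ minimize $\frac12\|y-X\beta\|^2+\lambda\nu(\beta)$. Then the curve $X\beta(\lambda)$, $\lambda>0$, has length at most $(4\sqrt d+1)\|y\|$.*

**Proof.** We may project $y$ to the column space of $X$ and assume that it is nonzero. By duality, $y-X\beta(\lambda)$ is the point of $\lambda Q$ closest to $y$. Here $Q=\{r:\nu^*(X^\top r)\le1\}$ is a symmetric convex body in the column space, and $\nu^*$ is the dual norm.

If $Q$ is a polytope, apply Theorem 7 to the data of Lemma 2, for which $\ell\to\|y\|$ and $D\to0$. In general, approximate $Q$ by symmetric polytopes. □

Next we look at the path from one direction. Given a unit vector $v$, an *$\varepsilon$-move* is an interval $[\gamma,\delta]$ with $|\langle v,w(\delta)-w(\gamma)\rangle|\ge\varepsilon$. For data in the unit ball, (7) allows $\varepsilon^{-2}$ non-overlapping moves. The true number is much smaller.

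**Theorem 8** *For data in the unit ball, any unit vector $v$ and $0<\varepsilon\le1$, the number of non-overlapping $\varepsilon$-moves is at most*

$$1+\frac{2\sqrt{2r}}{\varepsilon},\qquad\text{where } r=\lceil\log_2(96/\varepsilon^2)\rceil .$$

**Proof.** Discard the move that starts at $0$, if there is one. Group the others by the dyadic interval $[2^a,2^{a+1})$ that contains their left endpoint. Number the nonempty groups consecutively from left to right. Let group $j$ have $N_j$ moves, and let $e_j$ be the increase of $\|w\|^2$ from the start of its first move to the end of its last. Then $\sum_je_j\le1$.

All moves of a group except the last lie in its dyadic interval. By (5) and (7), the chords $w(\delta)-w(\gamma)$ of group $j$ have total length at most $2\sqrt{e_j}$. Let $\Delta_j$ be the shortest of them, let $[\gamma_j,\delta_j]$ be its interval, and put $\omega_j=\Delta_j/\|\Delta_j\|$. Then

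$$N_j\le\frac{2\sqrt{e_j}}{\|\Delta_j\|}\le\frac2\varepsilon\sqrt{e_j}\,|\langle v,\omega_j\rangle| .\tag{8}$$

Chords from distant groups are almost orthogonal. Indeed, for $j\ge i+2$ we have $\delta_i\le2^{-(j-i-2)}\gamma_j$. We also have $\gamma_j\le\ell D\le2$, and $2\gamma_jt(\gamma_j)\le1$ by (3). Applying (6) to both endpoints of $[\gamma_i,\delta_i]$ gives

$$|\langle\Delta_i,\Delta_j\rangle|\le2\delta_i\big(1+2t(\gamma_j)\big)\le6\delta_i/\gamma_j\le24\cdot2^{-(j-i)} .$$

Hence $|\langle\omega_i,\omega_j\rangle|\le24\,\varepsilon^{-2}2^{-(j-i)}$.

Split the indices into residue classes modulo $r$. Within a class, the Gram matrix of the $\omega_j$ has absolute row sums at most $2$, and so has norm at most $2$. Summing over the classes gives $\sum_j\langle v,\omega_j\rangle^2\le2r$. Now sum (8) and apply Cauchy-Schwarz. □

## 5 Three extreme cases

### 5.1 Long paths

Both the dimension and the logarithm are needed in Theorem 7. The zigzag in the next proof follows the idea of [BP22] that small radial progress permits much larger sideways steps.

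**Theorem 9** *For $d\ge3$ and $R\ge2$, the supremum of $L/\ell$ over all data of dimension at most $d$ with $D\le R\ell$ is $\Theta(\sqrt{d+\log R})$.*

**Proof.** Theorem 7 gives the upper bound. For the lower bound we take the better of two examples.

*A staircase.* Apply Lemma 2 with $y=(1,\dots,1)/\sqrt d$ and with $z_i$ equal to $\Lambda^{-i}$ times the $i$-th unit vector of $\mathbb R^d$. As $\eta\to0$ we have $\ell\to1$ and $D\to0$. The limit curve has coordinates $\min(1/\sqrt d,\lambda\Lambda^i)$. As $\Lambda\to\infty$ these move one after the other, and the length tends to $\sqrt d$.

*A zigzag.* Let $K\ge2$. For $1\le j\le K$ put $b_j=25\cdot16^j$ and $s_j=16^{-j}/(100K)$, and let $T=10\sqrt K\,b_K$. In $\mathbb R^3$ define

$$u_j=\Big(1+\frac jK,\ \frac{(-1)^j}{2\sqrt K},\ \frac{b_j}{T}\Big),\qquad q=(0,0,T),\qquad p_j=(1-s_j)u_j+s_jq .$$

The data points are $p_1,\dots,p_K$ and $q$. We have $|\langle u_j,u_k\rangle|\le5$ and

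$$\langle u_j,p_k\rangle=(1-s_k)\langle u_j,u_k\rangle+\frac{16^{j-k}}{4K}.$$

Dropping the factor $1-s_k$ and the third coordinates of $u_j,u_k$ changes the right side by at most $1/(50K)$. Hence

$$K\langle u_j,p_k-p_j\rangle\ge\Big(1+\frac jK\Big)(k-j)-\frac12+\frac{16^{j-k}-1}{4}-\frac1{25}.$$

This is positive for $k>j$. It is also positive for $k<j$, since then $16^{j-k}-1\ge15(j-k)$. Moreover,

$$\langle u_j,q-p_k\rangle=(1-s_k)\big(b_j-\langle u_j,u_k\rangle\big)>0 .$$

So $p_j$ minimizes and $q$ maximizes $\langle u_j,\cdot\rangle$ on $P$. Thus (1) holds with $t=s_j/(1-s_j)$, and $u_j=w(\delta_j)$ for the increasing values $\delta_j=(1-s_j)(b_j-\|u_j\|^2)$.

The second coordinates give $L\ge(K-1)/\sqrt K$. On the other hand,

$$\tfrac12\le\|u_K-u_1\|\le\ell\le\|p_K\|\le5$$

and $D=2^{O(K)}$. For large $R$, choose $K$ proportional to $\log R$. □

### 5.2 Many small moves

**Theorem 10** *For every sufficiently small $\varepsilon$ there are data in the unit ball and a unit vector with $\Omega(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ non-overlapping $\varepsilon$-moves.*

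**Proof.** Let $K=\frac13\ln(1/\varepsilon)$. Give the square integrable functions on $[0,K+1]$ the inner product $\frac1{4(K+1)}\int fg$, and adjoin a unit vector $v$ orthogonal to all of them. Let $y$ be the constant function $1$, which has norm $1/2$. For $0\le s\le K$, let $u_s$ be the ramp that equals $1$ up to $s$, equals $0$ from $s+1$ on, and is linear in between. Then

$$\langle u_{s+\tau},y-u_s\rangle=\frac{C(\tau)}{4(K+1)},\qquad C(\tau)=\mathbb E\,(\tau+U-U')_+ ,$$

where $U,U'$ are independent and uniform on $[0,1]$.

Since $C''(\tau)=(1-|\tau|)_+$, we have $0\le6C(\tau)\le(1+\tau)_+^3$ and $6C(0)=1$. So there is an absolute constant $c>0$ with

$$6e^{-3\tau}C(\tau)\le1-c\min(1,\tau^2).$$

For a step $h>0$ and $0\le j\le K/h$, put $r_j=u_{jh}+(-1)^j\varepsilon v$ and $\lambda_j=e^{3jh}$. For small $\varepsilon$ we have $\langle r_j,y-r_j\rangle>0$. We want

$$\frac{|\langle r_k,y-r_j\rangle|}{\lambda_k}\le\frac{\langle r_j,y-r_j\rangle}{\lambda_j}\qquad\text{for all } j,k.\tag{9}$$

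With $\tau=(k-j)h\ne0$, it suffices that

$$24(K+1)\,\varepsilon^2\,(1+e^{-3\tau})\le c\min(1,\tau^2).$$

For $|\tau|\ge1$ this holds when $\varepsilon$ is small, because $e^{-3\tau}\le1/\varepsilon$. For $|\tau|<1$ it holds if $h$ is a sufficiently large constant times $\varepsilon\sqrt K$.

Define $Q$ as in Lemma 2 from the vectors $z_j=\lambda_j(y-r_j)/\langle r_j,y-r_j\rangle$. By (9) we have $r_j\in\lambda_jQ$, and $y-r_j$ is an outer normal of $\lambda_jQ$ at $r_j$. So $r_j$ is the point of $\lambda_jQ$ closest to $y$. Since $|\langle v,r_{j+1}-r_j\rangle|=2\varepsilon$, Lemma 2 with small $\eta$ gives $\lfloor K/h\rfloor=\Omega(\sqrt K/\varepsilon)$ moves. □

### 5.3 Long detours with few points

The zigzag spends one data point on each scale. We now obtain many more scales than points. The first step is to make the slab SVM follow the slices of a polytope.

**Lemma 11** *Let $Z\subset\mathbb R^2\times\mathbb R$ be a polytope of the form*

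$$Z=\Big\{\sum_{i=1}^N\xi_i(v_i,h_i):\ \xi\ge0,\ \sum_i\xi_i=1,\ B\xi=0\Big\},$$

*whose last coordinate ranges over $[s_-,s_+]$. Let $v(s)$ be the shortest vector with $(v(s),s)\in Z$, and assume that $\|v(s)\|$ is strictly decreasing. Then for $s_-<s_1<\dots<s_k<s_+$ and $\varepsilon>0$ there are $N+1$ data points with*

$$\|w_\infty\|\le\|v(s_-)\|\qquad\text{and}\qquad L\ge\sum_j\|v(s_{j+1})-v(s_j)\|-\varepsilon .$$

**Proof.** Translate so that $s_-=0$. The function $\frac12\|v(s)\|^2$ is convex and strictly decreasing, so it has a subgradient $-b_j<0$ at $s_j$. Then $(v(s_j),s_j)$ is the unique minimizer of $\frac12\|v\|^2+b_js$ on $Z$. In particular $b_1>\dots>b_k$.

For large $\mu$ put $x_i=(v_i,\mu B_i,\mu h_i)$, where $B_i$ is the $i$-th column of $B$. Let $e$ be the last unit vector. Fix $j$, and let $\xi$ minimize

$$\tfrac12\Big\|\sum_i\xi_iv_i\Big\|^2+\tfrac12\mu^2\|B\xi\|^2+b_j\sum_i\xi_ih_i$$

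over the simplex. This minimum is at most the minimum on $Z$. By compactness, as $\mu\to\infty$ we get $\sum_i\xi_i(v_i,h_i)\to(v(s_j),s_j)$ and $\mu B\xi\to0$. Hence

$$u_j:=\Big(\sum_i\xi_iv_i,\ \mu B\xi,\ b_j/\mu\Big)\longrightarrow(v(s_j),0,0).$$

The partial derivatives of the minimized function are the numbers $\langle u_j,x_i\rangle$. So $p=\sum_i\xi_ix_i$ minimizes $\langle u_j,\cdot\rangle$ on the convex hull of $x_1,\dots,x_N$. For large $\mu$, the vector $u_j-p$ is a negative multiple of $e$. Therefore $u_j$ is the unique minimizer of

$$J(w)=\tfrac12\|w\|^2-\min_{i\le N}\langle w,x_i\rangle$$

on the halfspace $\langle w,e\rangle\le b_j/\mu$.

Fix a large $\mu$, add the data point $Te$, and let $T\to\infty$. The width of $u_j$ is $\delta_j=Tb_j/\mu+O(1)$, so these widths are monotone in $j$. The slab objective is at least $J$ everywhere, and it equals $J$ at $u_j$ for large $T$. Hence $J(w(\delta_j))\le J(u_j)$, and $w(\delta_j)$ stays bounded. The width constraint then gives $\limsup\langle w(\delta_j),e\rangle\le b_j/\mu$. By uniqueness $w(\delta_j)\to u_j$, which proves the bound on $L$. Finally, $P$ contains $(v(0),0,0)$. □

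The polytope we use combines two known devices: repeated square roots, and the description of polygons by reflections due to Ben-Tal and Nemirovski [BN01] and Kaibel and Pashkovich [KP11].

**Theorem 12** *There are sets of $n$ linearly independent data points, with $n$ arbitrarily large, for which $L/\ell=2^{\Omega(\sqrt n)}$.*

**Proof.** Let $g$ be the piecewise linear function on $[1,\infty)$ that interpolates $\sqrt y$ at the powers of $4$. It is concave and strictly increasing. From $g(y)=(y+2)/3$ on $[1,4]$ and $g(4y)=2g(y)$ we get

$$yg'(y)\le\tfrac23g(y),\qquad \kappa\sqrt y\le g(y)\le\sqrt y,\qquad\text{where }\kappa=\tfrac{2\sqrt2}{3}.$$

The lower bound is attained at the odd powers of $2$.

For large $m$, let $G$ be the $m$-fold iterate of $g$, and put $\theta=(2/3)^{m/2}$ and $S=4^{2^{m+1}}$. Then $G$ is concave and maps $[1,\sqrt S]$ onto $[1,4]$. On this interval $yG'(y)\le4\theta^2$. For $2\le s\le S/2$ put

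$$F_1(s)=G(g(s)),\qquad F_2(s)=G\big(g(2s)/\sqrt2\big).$$

Both arguments of $G$ lie in $[\kappa\sqrt s,\sqrt s]$, so $|F_1-F_2|\le4\theta^2\ln(1/\kappa)\le\theta^2$. Let $Z$ be the polytope of all $(a,b,s)$ with

$$2\le s\le S/2,\qquad a\le4,\qquad a+\theta b\ge5-F_1(s),\qquad a-\theta b\ge5-F_2(s).$$

*The closest points of the slices form a long curve.* The last two constraints are both tight at

$$v(s)=(a,b)=\Big(5-\frac{F_1+F_2}{2},\ \frac{F_2-F_1}{2\theta}\Big).$$

Here $1\le a\le4$ and $|b|\le\theta a$. So $v(s)$ is a nonnegative combination of the normals $(1,\pm\theta)$, and it is the shortest vector of its slice. Its norm is at most $5$ and strictly decreasing, since $F_1$ and $F_2$ are strictly increasing.

At $s=2^j$ the sign of $b$ alternates with $j$. With $y_j=2^{j/2}$, concavity gives

$$2\theta|b|=G(y_j)-G(\kappa y_j)\ge\frac{1-\kappa}{\sqrt2-1}\big(G(y_{j+1})-G(y_j)\big)\ge\frac{G(y_{j+1})-G(y_j)}{8}.$$

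Over all $j$ with $2<2^j<S/2$, the differences $G(y_{j+1})-G(y_j)$ sum to $3-O(\theta^2)\ge2$. So the polygon through the points $v(2^j)$ has length at least $1/(8\theta)$.

*The polytope has a short description.* Let $C_h$ be the cone generated by the vectors $(1,2^j,4^j)$ with $0\le j\le2^h$. Put $A=4^{2^h}$. The linear map

$$x\mapsto(x_3/A,\ x_2,\ Ax_1)=x+(Ax_1-x_3)\,(-1/A,0,1)$$

sends the $j$-th generating ray to the ray with index $2^{h+1}-j$. Since $Ax_1-x_3\ge0$ on $C_h$,

$$C_{h+1}=\big\{x+\lambda(-1/A,0,1):\ x\in C_h,\ 0\le\lambda\le Ax_1-x_3\big\}.$$

Indeed, the right side is convex, and it is the union of the segments that join the points of $C_h$ to their images.

So the polygon $\Pi=\operatorname{conv}\{(4^j,2^j):0\le j\le2^{m+1}\}$ has a linear description with $O(m)$ variables and constraints. Its upper boundary is the graph of $g$ on $[1,S]$. Since $g$ is increasing, two chains of $m+1$ copies of $\Pi$ express the constraints involving $F_1$ and $F_2$. This describes $Z$ with $O(m^2)$ variables and constraints. Split the free variables, add slack variables, and bound the sum of all variables by a sufficiently large constant. After rescaling, $Z$ has the form of Lemma 11 with $N=O(m^2)$.

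That lemma gives $O(m^2)$ data points with $\|w_\infty\|\le5$ and $L\ge(3/2)^{m/2}/9$. To make them linearly independent, add small multiples of new orthonormal vectors. By Lemma 1 the length decreases arbitrarily little, and $\ell\le\|w_\infty\|\le6$. □

## 6 Surface reconstruction

In surface reconstruction the data points are $x_i=\phi(y_i)$. Here the $y_i\in\mathbb R^k$ are sample points and $\phi$ is the feature map of the Gaussian kernel. After scaling, the kernel is $\exp(-\|x-y\|^2/2)$. Then $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|\le\|x-y\|$, and distinct points have linearly independent images. The reconstructed surface is the zero set of

$$f_\delta(x)=\langle w(\delta),\phi(x)\rangle-\rho(\delta).$$

**Corollary 3** *The curve $\delta\mapsto f_\delta$ has length at most $4\sqrt n+3$ in the supremum norm. In particular, $1+(4\sqrt n+3)/\varepsilon$ of these functions approximate all the others uniformly within $\varepsilon$. For fixed $x$ and $\varepsilon\le1/2$, the value $f_\delta(x)$ crosses the band $[-\varepsilon,\varepsilon]$ at most $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ times, independently of the sample.*

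**Proof.** The function $\rho$ is monotone with total increase at most $1$. So the first two claims follow from Corollary 1. During a crossing, either $\rho$ increases by at least $\varepsilon$, or the path makes an $\varepsilon$-move in direction $\phi(x)$. Now apply Theorem 8. □

The Gaussian kernel does not improve the order $\sqrt n$ in Corollary 1, even if the additional points are almost copies of a single sample point.

**Theorem 13** *Let $k\ge2$, and let $Y_0\subset\mathbb R^k$ be a finite sample containing a point $y_0$ with $\nabla f_0(y_0)\ne0$. Any sample of two points qualifies. There is $c>0$ such that, for every $n$, one can add $n$ points arbitrarily close to $y_0$ and obtain $L\ge c\sqrt n$.*

**Proof.** We identify $h\in\mathcal H$ with the function $\langle h,\phi(\cdot)\rangle$, whose gradient has norm at most $\|h\|$. For a sample $Y$, let $h_Y$ be the element of $\operatorname{span}\phi(Y)$ that equals $1$ on $Y$. The path of $Y$ starts at $w_0=h_Y/\|h_Y\|^2$.

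For $y\notin Y$, the difference $h_{Y\cup\{y\}}-h_Y$ is orthogonal to $\operatorname{span}\phi(Y)$ and has norm

$$E_Y(y)=\frac{|h_Y(y)-1|}{\operatorname{dist}(\phi(y),\operatorname{span}\phi(Y))}.$$

Put $b=\|\nabla h_{Y_0}(y_0)\|>0$ and $\eta=b/(3\sqrt n)$. We add points one at a time, each with $E_Y(y)=\eta$. The increments are orthogonal, so throughout the process $\|h_Y-h_{Y_0}\|\le b/3$. Consequently

$$\|\nabla h_Y(y_0)\|\ge2b/3>\eta\qquad\text{and}\qquad\|h_Y\|^2\le A:=2\|h_{Y_0}\|^2 .$$

A suitable point exists on every sufficiently small sphere around $y_0$. Indeed, $h_Y-1$ changes sign on such a sphere, so $E_Y$ has a zero there. In the direction of the gradient we have $E_Y(y)\ge|h_Y(y)-1|/\|y-y_0\|>\eta$. Since the sphere is connected, $E_Y$ takes the value $\eta$.

Adding this point moves the start of the path by

$$\frac{\eta}{\|h_Y\|\,\|h_{Y\cup\{y\}}\|}\ge\frac\eta A .$$

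Before choosing the sphere, inscribe in the old path a polygon whose vertices have positive parameters. Choose it so that its length is within $\eta/(8A)$ of the old length, and its first vertex is within $\eta/(8A)$ of the old start. Duplicating $y_0$ does not change the path. So by Lemma 1 the vertices of the polygon move arbitrarily little when the sphere is small. The new path is therefore longer than the old one by at least $\eta/(2A)$. After $n$ steps, $L\ge b\sqrt n/(6A)$. □

## 7 Conclusions

For data in the unit ball, the worst-case length of the solution path is $\Theta(\sqrt n)$, both in general and for the Gaussian kernel in any dimension at least two. Two gaps remain. The best coefficient of $\sqrt d$ in Theorem 7 lies between $1$ and $4$. The largest ratio $L/\ell$ for $n$ points lies between $2^{\Omega(\sqrt n)}$ and $3^{n/2}$, and we do not know whether it is exponential.
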